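# The Pareto Frontiers of Proper Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A class that is not PAC learnable may still admit nontrivial trade-offs between different kinds of errors. Bressan et al. (2025a) showed that, with finitely many labels, the attainable trade-offs depend only on which $J$-cube dimensions of the class are infinite. Their learners are improper. We show that their characterization cannot be strengthened to proper learners, and we determine exactly how it can fail.

For realizable learning with finitely many labels on countable domains, we classify the possible Pareto frontiers of proper learners, for all multi-objective losses simultaneously. They are exactly the frontiers cut out by families of finite-dimensional games that we call *coupled dice*. As a consequence, binary classes of infinite VC dimension, which all share one improper frontier, have a continuum of proper ones. Their best proper error can be any number in $[1/2,1]$, and convergence to it can be arbitrarily slow. For per-label error rates we give an explicit geometric description of all frontiers. Finally, when the learner is given the distribution of unlabeled data, we show that the worst-case proper frontier is exactly that of probability matching.

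**Keywords:** Proper learning, partial learnability, multi-objective learning, Pareto frontier

## 1. Introduction

The fundamental theorem of PAC learning says which classes are learnable, and it also says how to learn them. With finitely many labels, it suffices to return any member of the class that fits the sample (Ben-David et al., 1995). Bressan et al. (2025a) extended the first half of this statement to classes that can be learned only in part. Given losses $\boldsymbol w$ and targets $\boldsymbol z$, they showed that whether $\boldsymbol z$ is attainable depends only on which label sets $J$ have infinite $J$-cube dimension. Each loss therefore has only finitely many possible Pareto frontiers. Their learner discards some labels and then rolls a die, so its output usually lies outside the class. They also point out that their elimination step has no evident proper counterpart. The final guarantee does have one, and it is natural to ask whether the same frontier can be reached from inside the class.

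A simple example shows that some loss is unavoidable. Take the binary functions on $n^2$ points that have at most $n$ ones, and let the data be uniform on the ones of a random target with exactly $n$ ones. A coin has error $1/2$. A proper learner with $o(n)$ examples has error close to $1$, since it cannot locate the remaining ones. This example leaves the structure of the problem open. Are there still finitely many frontiers? Which shapes can they take? Does a proper guarantee for one loss force a proper guarantee for another?

Our main result answers these questions by describing every possible behavior. An improper learner can choose a separate die for each region of the domain. A proper learner chooses one hypothesis, and this choice fixes its label frequencies in all regions at once. We model this by a game with a bounded number of blocks, a list of possible true labels for each block, and a set of permitted tuples of dice. We prove that the limitations of proper learners on any class are those of a family of such games. Conversely, for every family we construct a class that has exactly its limitations.

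The main technical step extracts these games from an arbitrary class. We attach to each point a list of labels with two competing properties. The lists are short enough that, on most samples, every choice of labels from them is realizable. They are also long enough that a hypothesis consistent with a randomly labeled sample usually stays within them on new points. We obtain such *saturated lists* by an entropy argument. For the converse, we use a fair-division theorem to simulate the permitted dice by hypotheses whose cube dimensions remain bounded.

**Organization.** Section 1.1 states the results. Section 2 constructs saturated lists. Sections 3 and 4 prove the two directions of the classification, and Section 5 treats the population-driven loss. Sections 6 and 7 discuss open problems and related work. The proof for known marginals is in Appendix A.

### 1.1. Main results

Throughout, $\mathcal X$ is countable, $\mathcal Y=[k]$ with $k\ge2$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. We use the framework of Bressan et al. (2025a,b). A *cost* is a map $w:\mathcal Y^2\to[0,1]$ that vanishes on the diagonal, whose first argument is the prediction. A *guarantee* is a pair $(\boldsymbol w,\boldsymbol z)$, where $\boldsymbol w=(w_1,\dots,w_r)$ is a vector of costs and $\boldsymbol z\in[0,1]^r$.

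For any distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, write $L^{\boldsymbol w}_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\boldsymbol w(h(x),y)$. A sample or distribution is *realizable* if some $c\in\mathcal H$ labels it correctly. We write $\Delta_J$ for the distributions supported in $J\subseteq\mathcal Y$ and $\boldsymbol e_i$ for the point mass at $i$, and we extend costs bilinearly to distributions. Vector inequalities are coordinatewise, and $\boldsymbol z+\epsilon$ means $\boldsymbol z+\epsilon\mathbf 1$.

**Definition 1 (Proper and mixture learners)** *A class $\mathcal H$ is $(\boldsymbol w,\boldsymbol z)$-learnable if for all $\epsilon,\delta>0$ there are $m$ and a possibly randomized rule $A$ such that, for every realizable $\mathcal D$, we have $L^{\boldsymbol w}_{\mathcal D}(A(S))\le\boldsymbol z+\epsilon$ with probability at least $1-\delta$ when $S\sim\mathcal D^m$. The learner is* proper *if it outputs a member of $\mathcal H$. It is a* mixture learner *if it outputs a finitely supported distribution over $\mathcal H$ and is charged the average loss. We denote by*
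$$\mathscr P_{\boldsymbol w}(\mathcal H)\subseteq\mathscr P^{\rm mix}_{\boldsymbol w}(\mathcal H)\subseteq\mathscr L_{\boldsymbol w}(\mathcal H)$$
*the sets of $\boldsymbol z$ attainable by proper learners, by mixture learners, and by learners that output arbitrary randomized predictors.*

The $J$-cube dimension $d_J(\mathcal H)$ is the supremum of $|X|$ over the finite sets $X$ that are *$J$-shattered*, meaning $J^X\subseteq\mathcal H_{|X}$. A *complex* is a family of nonempty subsets of $\mathcal Y$ that contains the singletons and is closed under taking nonempty subsets. The complex $\Sigma(\mathcal H)$ consists of the singletons and the sets $J$ with $d_J(\mathcal H)=\infty$. For a complex $\Sigma$, let
$$D_\Sigma(\boldsymbol w)=\{\boldsymbol z:\ \forall J\in\Sigma\ \ \forall q\in\Delta_J\ \ \exists p\in\Delta_{\mathcal Y},\ \ \boldsymbol w(p,q)\le\boldsymbol z\}.$$

**Theorem 2 (Bressan et al., 2025a, Theorem 4)** *For all $\mathcal H$ and $\boldsymbol w$, we have $\mathscr L_{\boldsymbol w}(\mathcal H)=D_{\Sigma(\mathcal H)}(\boldsymbol w)$.*

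The following games play the role of dice for proper learners.

**Definition 3 (Coupled dice)** *A* system of coupled dice *$\pi$ over a complex $\Sigma$ consists of a nonempty set $B$ of at most $k2^k$ blocks, a list $J_b\in\Sigma$ for each $b\in B$, and a closed set $P\subseteq(\Delta_{\mathcal Y})^B$. We require $P$ to contain an* honest *tuple $p^\circ$, that is, one with $p^\circ_b\in\Delta_{J_b}$ for every $b$. The system is* convex *if $P$ is convex.*

*A* scenario *is a distribution $\nu$ on $\{(b,y):b\in B,\ y\in J_b\}$. We write $\boldsymbol w(p,\nu)=\mathbb E_{(b,y)\sim\nu}\,\boldsymbol w(p_b,y)$ and*
$$D_\pi(\boldsymbol w)=\{\boldsymbol z:\ \forall\nu\ \ \exists p\in P,\ \ \boldsymbol w(p,\nu)\le\boldsymbol z\}.$$
*We say that $\pi$* attains *$(\boldsymbol w,\boldsymbol z)$ if $\boldsymbol z\in D_\pi(\boldsymbol w)$.*

A system with one block and $P=\Delta_{\mathcal Y}$ is called a *plain die*. The plain dice over $\Sigma$ cut out $D_\Sigma(\boldsymbol w)$.

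**Theorem 4 (Classification of proper frontiers)** *Let $\Sigma$ be a complex, and let a set $R_{\boldsymbol w}$ be given for every vector of costs $\boldsymbol w$. The following are equivalent.*

1. *Some class $\mathcal H$ on a countable domain has $\Sigma(\mathcal H)=\Sigma$ and $\mathscr P_{\boldsymbol w}(\mathcal H)=R_{\boldsymbol w}$ for all $\boldsymbol w$.*
2. *Some family $\Pi$ of systems of coupled dice over $\Sigma$ satisfies, for all $\boldsymbol w$,*
$$R_{\boldsymbol w}=D_\Sigma(\boldsymbol w)\cap\bigcap_{\pi\in\Pi}D_\pi(\boldsymbol w).$$

*The equivalence also holds with $\mathscr P^{\rm mix}$ in (1) and convex systems in (2).*

The implication from (2) to (1) is a general method for constructing lower bounds. The reverse implication says that this method is complete: no class imposes any other kind of restriction on the attainable guarantees. In particular, we can measure how far a proper frontier can lie from the improper one. Define
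$$W_\Sigma(\boldsymbol w)=\{\boldsymbol z:\ \boldsymbol w(i,j)\le\boldsymbol z\text{ whenever }\{i,j\}\in\Sigma\}.$$
A vector in this set is large enough to pay, on every example, for the worst confusion between two labels that cannot be told apart.

**Theorem 5 (The price of properness)** *Let $\Sigma$ be a complex.*

1. *Every class with complex $\Sigma$ satisfies $W_\Sigma(\boldsymbol w)\subseteq\mathscr P_{\boldsymbol w}(\mathcal H)\subseteq\mathscr P^{\rm mix}_{\boldsymbol w}(\mathcal H)\subseteq D_\Sigma(\boldsymbol w)$. One such class has $\mathscr P^{\rm mix}_{\boldsymbol w}=W_\Sigma(\boldsymbol w)$ for all $\boldsymbol w$, and another has $\mathscr P_{\boldsymbol w}=D_\Sigma(\boldsymbol w)$ for all $\boldsymbol w$.*
2. *For a single cost $w$, write $D_\Sigma(w)=[v^-,1]$ and $W_\Sigma(w)=[v^+,1]$. For every $v\in[v^-,v^+]$, some class with complex $\Sigma$ has $\mathscr P_w=\mathscr P_w^{\rm mix}=[v,1]$.*
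3. *Let $k=2$ and let $w$ be the 0-1 loss. For every $\varphi:(0,1)\to\mathbb N$ there is a class with $\mathscr P_w=[1/2,1]$ on which mixture learners need more than $\varphi(\epsilon)$ examples to reach error $1/2+\epsilon$ with probability $9/10$, for each $\epsilon\in\{2^{-3},2^{-4},\dots\}$.*

By item 2, no finite family of dimensions determines the proper frontier through which of its members are finite. Item 3 rules out a proper version of the sample complexity bound of Bressan et al. (2025a, Theorem 5), even for a guarantee that a fair coin meets without data.

**Population-driven loss.** The loss $\boldsymbol w^{\rm p}$ has one objective per label, $w^{\rm p}_\ell(i,j)=\mathbb I\{j=\ell,\ i\ne\ell\}$. Bressan et al. (2025a, Lemma 14) show that
$$D_\Sigma(\boldsymbol w^{\rm p})=\{\boldsymbol z:\ \sqrt{z_i}+\sqrt{z_j}\ge1\text{ for all }\{i,j\}\in\Sigma,\ i\neq j\}.\tag{1}$$
Let $N_\Sigma$ be the set of labels that lie in some two-element member of $\Sigma$.

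**Theorem 6** *As $\mathcal H$ ranges over the classes with complex $\Sigma$, the following hold.*

1. *The sets $\mathscr P_{\boldsymbol w^{\rm p}}(\mathcal H)$ are exactly the intersections of (1) with any number of half-spaces*
$$\sum_{i\in I}\frac{z_i}{s_i}\ge1,\qquad\text{where } I\cap N_\Sigma\ne\emptyset\text{ and } s\in(0,1]^I.\tag{2}$$
2. *The sets $\mathscr P^{\rm mix}_{\boldsymbol w^{\rm p}}(\mathcal H)$ are exactly the intersections of (1) with any number of sets*
$$\Big\{\boldsymbol z:\ \Big(\sum_{i\in I}\sqrt{\beta_iz_i}\Big)^2+\sum_{i\notin I}\beta_i\ge1\ \ \forall I\subseteq\mathcal Y\Big\},\qquad\text{where }\beta\ge0\text{ and }\sum_{i\in N_\Sigma}\beta_i\ge1.\tag{3}$$

For this loss, proper regions are therefore convex, although proper learners cannot average hypotheses. Mixture regions are also convex in the coordinates $\sqrt{z_i}$, which is a stronger restriction. For example, $\{\sqrt{z_1}+\sqrt{z_2}\ge1,\ z_1+z_2\ge3/4\}$ is the proper region of a binary class but is not the mixture region of any class.

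**Known marginals.** Suppose the learner is also given the marginal of $\mathcal D$ on $\mathcal X$, and its sample size must still be uniform over all distributions. The relevant strategy is then *probability matching*, which answers a label distribution $q$ with the die $q$. Let
$$M_\Sigma(\boldsymbol w)=\{\boldsymbol z:\ \boldsymbol w(q,q)\le\boldsymbol z\text{ for all }J\in\Sigma,\ q\in\Delta_J\}.$$

**Theorem 7** *Given the marginal, every class with complex $\Sigma$ is properly $(\boldsymbol w,\boldsymbol z)$-learnable for all $\boldsymbol z\in M_\Sigma(\boldsymbol w)$. There is a class with complex $\Sigma$ on which, for every $\boldsymbol w$, no other $\boldsymbol z$ is attainable, even by mixture learners given the marginal.*

For binary classes of infinite VC dimension, the worst cases compare as follows.

| Learner | Best 0-1 error | Region for $\boldsymbol w^{\rm p}$ |
|---|---|---|
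| Improper (Theorem 2) | $1/2$ | $\sqrt{z_1}+\sqrt{z_2}\ge1$ |
| Proper, given the marginal | $1/2$ | $z_1,z_2\ge1/4$ |
| Proper | $1$ | $z_1=z_2=1$ |

## 2. Saturated Lists

This section proves the structural lemma behind Theorem 4. Fix $\mathcal H$ and a distribution $\mu$ on $\mathcal X$. Fix also a map $S\mapsto h_S\in\mathcal H$ such that $h_S$ is consistent with $S$ whenever $S$ is realizable.

**Definition 8 (Free lists)** *A* list function *$\Lambda$ assigns a nonempty set $\Lambda(x)\subseteq\mathcal Y$ to each $x$. A tuple $(x_1,\dots,x_t)$ is* $\Lambda$-free *if every labeling with $y_i\in\Lambda(x_i)$ is realizable. We call $\Lambda$* $t$-free *if a tuple drawn from $\mu^t$ is $\Lambda$-free with probability at least $1-1/t$. We write $\mu_\Lambda$ for the law of $(x,y)$, where $x\sim\mu$ and $y$ is uniform in $\Lambda(x)$.*

A $t$-free list function is also $t'$-free for every $t'\le t$.

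**Lemma 9 (Saturation)** *For all $t\ge1$ and $\epsilon\in(0,1)$ there is $M^*=M^*(k,t,\epsilon)$ with the following property. For every $\mathcal H$, $\mu$ and $c\in\mathcal H$, there are an integer $M\le M^*$ and a $t$-free $\Lambda$, with $c(x)\in\Lambda(x)$ for all $x$, such that*
$$\mathbb P_{S\sim\mu_\Lambda^M,\ x\sim\mu}\big[h_S(x)\notin\Lambda(x)\big]\le\epsilon.\tag{4}$$

We start from the lists $\{c(x)\}$ and enlarge them until (4) holds. The labels added at different points must be jointly realizable. For this we use the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), whose short proof we include.

**Lemma 10 (Pinning)** *Let $f:\mathcal X\to\mathcal Y$ be a random function, and let $u_1,u_2,\dots$ and $v=(v_1,\dots,v_t)$ be i.i.d. from $\mu$, independently of $f$. For every integer $L\ge1$ there is $s\le tL$ such that the following holds. If $\tau=(u_j,f(u_j))_{j\le s}$ and $q_{\tau,x}$ is the law of $f(x)$ given $\tau$, then*
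$$\mathbb E_{\tau,v}\,\mathrm{KL}\Big(\mathrm{law}\big(f(v)\mid\tau,v\big)\ \Big\|\ q_{\tau,v_1}\otimes\dots\otimes q_{\tau,v_t}\Big)\le\frac{t\ln k}{L}.$$

**Proof** Let $E_s$ be the conditional entropy of $f(u_{s+1})$ given $u_{s+1}$ and $(u_j,f(u_j))_{j\le s}$. This sequence is nonincreasing and lies in $[0,\ln k]$. Hence some $s\in\{0,t,\dots,(L-1)t\}$ has $E_s-E_{s+t}\le(\ln k)/L$. By the chain rule, the expected divergence equals $tE_s-(E_s+\dots+E_{s+t-1})$, which is at most $t(E_s-E_{s+t})$. ∎

**Lemma 11 (Growth)** *For all $t\ge1$ and $\epsilon\in(0,1)$ there is $M=M(k,t,\epsilon)\ge t$ with the following property. If $\Lambda$ is $M$-free and violates (4), then some $t$-free $\Lambda'$ contains $\Lambda$ pointwise and satisfies $\mu(\Lambda'\ne\Lambda)\ge\epsilon/4$.*

**Proof** Put $\eta=\epsilon/(2k)$ and $\theta=\frac{\epsilon}{8t}(\eta/2)^t$. Choose $L$, and then a multiple $M$ of $t$, so large that
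$$\kappa:=\frac{t\ln k}{L}+\frac{t^2(L+1)\ln k}{M}\quad\text{satisfies}\quad\frac1M+\sqrt{\kappa/2}\le\theta.$$
Draw $S\sim\mu_\Lambda^M$ and apply Lemma 10 to $f=h_S$. Write $u=(u_1,\dots,u_s)$, and define
$$\Lambda_\tau(x)=\Lambda(x)\cup\{y:\ q_{\tau,x}(y)\ge\eta\}.$$
We show that $\Lambda'=\Lambda_\tau$ works for some value of $\tau$.

*Step 1: decoupling old and new labels.* Split $S$ into $M/t$ groups of $t$ examples. The groups are independent of one another and of $(u,v)$. Given $(u,v)$, their mutual informations with $(f(u),f(v))$ therefore sum to at most $(s+t)\ln k$. So some group $Z$ satisfies
$$I\big(Z;\ \tau,v,f(v)\big)\le t^2(L+1)(\ln k)/M.$$
Let $Q$ be the law of $(Z,\tau,v,y)$ in which $Z,\tau,v$ are independent with their original laws, and the labels $y_i\sim q_{\tau,v_i}$ are drawn independently. The divergence of the law of $(Z,\tau,v,f(v))$ from $Q$ is the sum of the mutual information above and the quantity in Lemma 10. It is thus at most $\kappa$.

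Whenever $S$ is realizable, $f$ is consistent with both $Z$ and $(v,f(v))$. This happens with probability at least $1-1/M$. By Pinsker's inequality, under $Q$ the combined sample $Z\cup(v,y)$ is realizable with probability at least $1-\theta$.

*Step 2: the new lists are free.* For $I\subseteq[t]$, form a sample under $Q$ by taking the $i$-th example of $Z$ for $i\in I$, and $(v_i,y_i)$ for $i\notin I$. This sample is unrealizable with probability at most $\theta$. Its points $x_1,\dots,x_t$ are i.i.d. from $\mu$ and independent of $\tau$. Given these points and $\tau$, its labels are independent. They are uniform in $\Lambda(x_i)$ for $i\in I$, and have law $q_{\tau,x_i}$ otherwise.

Suppose $(x_1,\dots,x_t)$ is not $\Lambda_\tau$-free. Take an unrealizable labeling from the lists, and let $I$ be the set of positions whose label lies in $\Lambda(x_i)$. In the experiment for this $I$, that labeling has conditional probability at least $\eta^t$. Summing over $I$ gives
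$$\eta^t\,\mathbb P\big[(x_1,\dots,x_t)\text{ is not }\Lambda_\tau\text{-free}\big]\le2^t\theta.$$
The probability on the left is thus at most $\epsilon/(8t)$. By Markov's inequality, $\Lambda_\tau$ fails to be $t$-free with probability at most $\epsilon/8$.

*Step 3: the new lists are longer.* For a fresh $x\sim\mu$, we have $\mathbb P[f(x)\notin\Lambda_\tau(x)]\le k\eta=\epsilon/2$, whereas $\mathbb P[f(x)\notin\Lambda(x)]>\epsilon$. Hence $\mathbb E_\tau\,\mu(\Lambda_\tau\ne\Lambda)>\epsilon/2$, and so $\mu(\Lambda_\tau\ne\Lambda)\ge\epsilon/4$ with probability at least $\epsilon/4$. Some $\tau$ therefore has both properties. ∎

**Proof of Lemma 9.** Let $R=\lceil4k/\epsilon\rceil$, and define $t_R=t$ and $t_{j-1}=M(k,t_j,\epsilon)$. The list function $\Lambda_0(x)=\{c(x)\}$ is $t_0$-free. Suppose $j<R$ and $\Lambda_j$ is $t_j$-free. If it satisfies (4) with $M=t_j$, we are done. Otherwise Lemma 11 gives a $t_{j+1}$-free $\Lambda_{j+1}\supseteq\Lambda_j$ whose mean list size is larger by at least $\epsilon/4$. Since list sizes lie in $[1,k]$, this cannot happen $R$ times. Take $M^*=t_0$. ∎

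## 3. From Classes to Coupled Dice

We now prove that (1) implies (2) in Theorem 4. The idea is to run the learners that $\mathcal H$ already has on artificial labels chosen from saturated lists. The resulting distributions need not be realizable, but the next lemma shows that this does no harm. On unrealizable samples, we let a learner return an arbitrary member of $\mathcal H$.

**Lemma 12** *For all $m,r,\epsilon$ there is $t=t(m,r,\epsilon)$, independent of the class, with the following property. Let $(\boldsymbol w,\boldsymbol z)$ have $r$ objectives. Suppose that $A$ uses $m$ examples and has loss at most $\boldsymbol z+\epsilon$ with probability at least $9/10$ on every realizable distribution. Let $\mathcal E$ be a distribution on $\mathcal X\times\mathcal Y$ whose samples of size $t$ are realizable with probability at least $9/10$. Then*
$$\mathbb P_{S\sim\mathcal E^m}\big[L^{\boldsymbol w}_{\mathcal E}(A(S))\le\boldsymbol z+2\epsilon\big]\ge1/2.$$

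**Proof** Draw $T\sim\mathcal E^t$, and form $S$ by sampling $m$ positions of $T$ with replacement. If $T$ is realizable, so is its empirical distribution. Hence the empirical loss of $A(S)$ on $T$ is at most $\boldsymbol z+\epsilon$ with probability at least $0.8$.

For $t\ge10m^2$, the positions are distinct with probability at least $0.9$. Condition on this event. The bound on the empirical loss still holds with probability at least $0.7$. Moreover $S\sim\mathcal E^m$, and the other $t-m$ examples are i.i.d. from $\mathcal E$ and independent of $A(S)$. Take $t$ so large that $m/t\le\epsilon/2$ and $2re^{-(t-m)\epsilon^2/2}\le0.1$. By Hoeffding's inequality, with probability at least $0.9$ all $r$ empirical losses are within $\epsilon$ of the losses under $\mathcal E$. ∎

Consider a realizable $\mathcal D$ with marginal $\mu$ and target $c$, and a list function $\Lambda$ containing $c$. For each pair $b=(y_b,J_b)$ with $y_b\in J_b\subseteq\mathcal Y$, define the block
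$$X_b=\{x:\ c(x)=y_b,\ \Lambda(x)=J_b\}.$$
There are fewer than $k2^k$ such pairs. If $\mu(X_b)>0$, let $p_b(h)$ be the law of $h(x)$ for $x\sim\mu(\cdot\mid X_b)$.

**Lemma 13** *Let $n\ge2$, and suppose $\mathcal H$ is properly $(\boldsymbol w^j,\boldsymbol z^j)$-learnable for $j=1,\dots,n$. There is a procedure that uses a fixed number of examples and outputs a pool $\Phi\subseteq\mathcal H$ of bounded size, with the following property. For every realizable $\mathcal D$ there is a list function $\Lambda$ containing the target such that, calling $b$* heavy *if $\mu(X_b)\ge1/n$, the following hold with probability at least $1-1/n$.*

- *(a) Every heavy $b$ with $|J_b|\ge2$ has $d_{J_b}(\mathcal H)\ge n$.*
- *(b) Some $h\in\Phi$ has $\mu\{x:h(x)\notin\Lambda(x)\}\le1/n$.*
- *(c) For every $j\le n$ and every distribution $\nu$ on $\{(b,y):b\text{ heavy},\ y\in J_b\}$, some $h\in\Phi$ has $\boldsymbol w^j(p(h),\nu)\le\boldsymbol z^j+3/n$.*

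*The same holds for mixture learners, with a pool of mixtures.*

**Proof** Let $A_j$ be a learner for the $j$-th guarantee with $\epsilon=1/n$ and $\delta=1/10$. Take $t\ge n$ large enough for Lemma 12 to apply to each $A_j$. Lemma 9 gives a $(10n^t)$-free $\Lambda$ that satisfies (4) with right-hand side $1/(2n)$. For any distribution $\mu'\le n\mu$, a tuple from $(\mu')^t$ then fails to be $\Lambda$-free with probability at most $n^t/(10n^t)=1/10$.

Taking $\mu'=\mu(\cdot\mid X_b)$ shows that every heavy block contains a $\Lambda$-free $t$-tuple. If $|J_b|\ge2$, the entries of this tuple are distinct and $J_b$-shattered. This proves (a).

Next we describe experiments that produce the hypotheses in (b) and (c). By (4) and Markov's inequality, $h_S$ satisfies (b) with probability at least $1/2$ when $S\sim\mu_\Lambda^M$. For $\nu$ as in (c), let $\mathcal E_\nu$ be the law of $(x,y)$, where $(b,y)\sim\nu$ and $x\sim\mu(\cdot\mid X_b)$. Its marginal is at most $n\mu$ and its labels lie in the lists, so Lemma 12 applies. Since $x$ and $y$ are independent given $b$,
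$$L^{\boldsymbol w^j}_{\mathcal E_\nu}(h)=\boldsymbol w^j(p(h),\nu).$$
Running $A_j$ on a sample from $\mathcal E_\nu$ thus gives $\boldsymbol w^j(p(h),\nu)\le\boldsymbol z^j+2/n$ with probability at least $1/2$.

It suffices to treat the $\nu$ in a $(1/n)$-net in total variation, whose size is bounded in terms of $n$ and $k$. After a bounded number of independent repetitions of each experiment, all of them have succeeded at least once with probability at least $1-1/(2n)$. All their inputs can be generated from one i.i.d. sequence from $\mu$, by selecting disjoint subsequences through rejection sampling and attaching labels. Each point costs at most $n$ draws in expectation. So a sequence whose length does not depend on $\mathcal D$ suffices with probability at least $1-1/(2n)$.

The procedure does not know $c$ or $\Lambda$. It runs $S\mapsto h_S$ and each $A_j$, with fresh randomness, on every labeling of every subsequence of suitable length, and collects all outputs in $\Phi$. This includes the experiments above. ∎

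**Proof of Theorem 4, (1) ⇒ (2).** Let $G$ be the set of guarantees for which $\mathcal H$ is properly learnable. Let $\Pi$ consist of all systems over $\Sigma(\mathcal H)$ that attain every member of $G$. By this definition and Theorem 2,
$$\mathscr P_{\boldsymbol w}(\mathcal H)\subseteq D_{\Sigma(\mathcal H)}(\boldsymbol w)\cap\bigcap_{\pi\in\Pi}D_\pi(\boldsymbol w).$$
For the reverse inclusion, suppose every $\pi\in\Pi$ attains $(\boldsymbol w,\boldsymbol z)$. Choose a sequence $(\boldsymbol w^j,\boldsymbol z^j)_{j\ge1}$ in $G$ that is dense in $G$ for each number of objectives.

*Claim.* For every $\epsilon>0$ and all large enough $n$, whenever $(\mathcal D,\Lambda,\Phi)$ satisfies (a)–(c), some $h\in\Phi$ has $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z+\epsilon$.

Suppose instead that there are counterexamples $(\mathcal D_n,\Lambda_n,\Phi_n)$ for infinitely many $n$. Pass to a subsequence along which the mass of each block $b$ converges to some $\lambda_b$, and let $B=\{b:\lambda_b>0\}$. All blocks in $B$ are eventually heavy. Passing to a further subsequence, the sets
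$$P_n=\{(p_b(h))_{b\in B}:\ h\in\Phi_n\}$$
converge in Hausdorff distance to a nonempty closed set $P\subseteq(\Delta_{\mathcal Y})^B$.

By (a), $J_b\in\Sigma(\mathcal H)$ for all $b\in B$. By (b), $P$ contains an honest tuple. So $\pi=(B,(J_b),P)$ is a system over $\Sigma(\mathcal H)$, and by (c) it attains every $(\boldsymbol w^j,\boldsymbol z^j)$. The guarantees attained by a system form a closed set, because $P$ is compact. Hence $\pi$ attains all of $G$, which means $\pi\in\Pi$.

Now consider the scenario $\nu$ that gives mass $\lambda_b$ to $(b,y_b)$. Since $\pi\in\Pi$, some $p\in P$ has $\boldsymbol w(p,\nu)\le\boldsymbol z$. Choose $h_n\in\Phi_n$ with $p(h_n)\to p$. The true label on $X_b$ is $y_b$, and the blocks outside $B$ have vanishing mass. Thus $L^{\boldsymbol w}_{\mathcal D_n}(h_n)\to\boldsymbol w(p,\nu)\le\boldsymbol z$, a contradiction. This proves the claim.

To learn $(\boldsymbol w,\boldsymbol z)$, run the procedure of Lemma 13 with $n\ge2/\delta$ large enough for the claim. On a fresh sample, estimate all losses of all members of $\Phi$ to within $\epsilon$, with failure probability $\delta/2$. Return the member whose largest estimated excess over $\boldsymbol z$ is smallest. Its loss is at most $\boldsymbol z+3\epsilon$ with probability at least $1-\delta$.

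For mixture learners, define $G$ using mixture learners, restrict $\Pi$ to convex systems, and replace each pool by its convex hull. The sets $P_n$ and their limit are then convex. Accurate loss estimates for a pool are also accurate on its convex hull, so the same proof applies. ∎

## 4. From Coupled Dice to Classes

To realize a system, we need hypotheses that implement each permitted tuple of dice against every data distribution. Adding all functions with the permitted label frequencies would create unwanted cubes. We use step functions with boundedly many pieces instead.

Let $K=4k^2+1$. A *step function* is a map $f:[0,1)\to\mathcal Y$ that is constant on each part of a partition into at most $K$ intervals, where single points count as intervals. Its *profile* is the law of $f(u)$ for uniform $u$.

We use the theorem of Stromquist and Woodall (1985) in the following form. Given $N$ finite nonatomic measures on an interval and $\alpha\in[0,1]$, some union of at most $N$ subintervals carries exactly an $\alpha$ fraction of each measure.

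**Lemma 14** *Let $p\in\Delta_{\mathcal Y}$, let $\rho$ be a finite measure on a finite set $U\subset[0,1)$, and let $c:U\to\mathcal Y$. Some step function $f$ with profile $p$ satisfies*
$$\rho(f=i,\ c=y)\le p(i)\,\rho(c=y)\qquad\text{for all }i\ne y.$$

**Proof** Expand each $x\in U$ into a closed unit interval $I_x$. The longer interval carries $k+1$ nonatomic measures. One is the original Lebesgue measure. For each label $y$, another spreads the mass $\rho(x)$ uniformly on $I_x$ for every $x$ with $c(x)=y$.

Apply the Stromquist–Woodall theorem $k-1$ times, each time to the measures restricted to the part not yet assigned. This gives a partition into $k$ sets, with fewer than $2k^2$ cut points, whose $i$-th set carries a $p(i)$ fraction of every measure. Give that set the label $i$.

Now contract each $I_x$ back to $x$. If $I_x$ contains no cut point, $x$ keeps the label of $I_x$. Otherwise set $f(x)=c(x)$. The result has at most $K$ pieces and has profile $p$. The relabeling does not increase the mass of any type of error. ∎

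**The construction.** Take a sequence of pairs $(\pi_a,n_a)$, where $\pi_a$ is a system over $\Sigma$ with blocks $B_a$ and permitted set $P_a$, and $n_a\ge1$ is an integer. The domain is a disjoint union of finite *components* $X_a$. The component $X_a$ has one copy of the grid $\{j/n_a^2:0\le j<n_a^2\}$ for each block $b\in B_a$. On $X_a$ we define the following.

- The family $\mathcal F_a$ consists of the restrictions of tuples of step functions $(f_b)_{b\in B_a}$ whose tuple of profiles lies in $P_a$.
- The base function $h_a^\circ$ is a fixed member of $\mathcal F_a$ with values in $J_b$ on each block $b$. It exists because $P_a$ contains an honest tuple.
- The family $\mathcal G_a$ consists of the functions that take values in $J_b$ on each block $b$ and differ from $h^\circ_a$ in at most $n_a$ points.

Let $h^\circ$ equal $h_a^\circ$ on every $X_a$. The class $\mathcal H$ consists of the functions that, for some $a$, belong to $\mathcal F_a\cup\mathcal G_a$ on $X_a$ and equal $h^\circ$ elsewhere. We say that such a function is *active in* $X_a$.

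**Lemma 15** *This class has the following properties.*

1. *If $J\notin\Sigma$ is nonempty, then $d_J(\mathcal H)\le Kk2^k$. If $J$ is a list of $\pi_a$, then $d_J(\mathcal H)\ge n_a$.*
2. *Suppose a proper rule uses $m$ examples and has loss at most $\boldsymbol z+\epsilon$ with probability at least $9/10$ on every realizable distribution. If $n_a\ge3\,t(m,r,\epsilon)$, then for every scenario $\nu$ of $\pi_a$ some $p\in P_a$ satisfies*
$$\boldsymbol w(p,\nu)\le\boldsymbol z+2\epsilon+(K+1)/n_a.$$
*If $\pi_a$ is convex, the same holds for mixture rules.*
3. *For every $(\boldsymbol w,\boldsymbol z),\epsilon,\delta$, some proper rule with a fixed sample size has loss at most $\boldsymbol z+\epsilon$ with probability at least $1-\delta$, whenever the target is active in a component whose system attains $(\boldsymbol w,\boldsymbol z)$.*

**Proof** *Item 1.* Let $J\notin\Sigma$, so $|J|\ge2$. A $J$-shattered set lies in one component, since no hypothesis differs from $h^\circ$ in two components. Suppose it has $K+1$ points in a block $b$. Choose $y\in J\setminus J_b$ and $y'\in J\setminus\{y\}$, and label these points alternately by $y$ and $y'$. This pattern leaves the list $J_b$ and needs more than $K$ pieces, so no hypothesis realizes it. Hence a shattered set has at most $K$ points per block. For the second statement, $\mathcal G_a$ $J_b$-shatters any $n_a$ points of block $b$.

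*Item 2.* For $h\in\mathcal H$, let $p(h)$ be its tuple of label frequencies on the blocks of $X_a$. The fraction of grid points in an interval differs from its length by at most $1/n_a^2$. So for every $h\in\mathcal H$, whether or not it is active in $X_a$, some $p\in P_a$ is within total variation distance
$$K/n_a^2+1/n_a\le(K+1)/n_a$$
of $p(h)$ in every block. If $P_a$ is convex, this extends to mixtures.

Let $\mathcal E$ draw $(b,y)\sim\nu$ and attach the label $y$ to a uniform point of block $b$. A sample of size $t=t(m,r,\epsilon)$ has a repeated point with probability at most $t^2/(2n_a^2)<1/10$. If it has none, it is realized by a member of $\mathcal G_a$. By Lemma 12, some output $h$ of the rule satisfies $\boldsymbol w(p(h),\nu)=L^{\boldsymbol w}_{\mathcal E}(h)\le\boldsymbol z+2\epsilon$. Replacing $p(h)$ by the nearby tuple in $P_a$ gives the bound.

*Item 3.* If the sample agrees with $h^\circ$, return $h^\circ$. When $h^\circ$ has 0-1 error above $\epsilon$, this case has probability at most $e^{-\epsilon m}$. Otherwise, a disagreement reveals the component $X_a$ in which the target is active. Return the member of $\mathcal F_a$, extended by $h^\circ$, whose largest empirical excess over $\boldsymbol z$ is smallest.

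For $f\in\mathcal F_a$, each set $\{f=i\}$ is a union of at most $K$ intervals in each of at most $k2^k$ blocks. These sets have VC dimension bounded in terms of $k$ alone. So empirical confusion matrices converge uniformly over $\mathcal F_a$, at a rate independent of $a$. It remains to find $f\in\mathcal F_a$ with $L^{\boldsymbol w}_{\mathcal D}(f)\le\boldsymbol z$.

If the target lies in $\mathcal F_a$, take the target. Otherwise it lies in $\mathcal G_a$, and the law $\nu$ of the block and label, conditioned on $X_a$, is a scenario. Choose $p\in P_a$ with $\boldsymbol w(p,\nu)\le\boldsymbol z$, and apply Lemma 14 to $p_b$ in each block $b$. Costs are nonnegative and vanish on the diagonal, and no errors occur outside $X_a$. The resulting $f$ therefore has $L^{\boldsymbol w}_{\mathcal D}(f)\le\boldsymbol w(p,\nu)\le\boldsymbol z$. ∎

**Proof of Theorem 4, (2) ⇒ (1).** For each number of objectives, the guarantees that a system fails to attain form an open subset of a separable metric space. By the Lindelöf property, we may replace $\Pi$ by a countable subfamily without changing any of the intersections. Add the plain dice over $\Sigma$ to $\Pi$, and let $(\pi_a,n_a)$ enumerate $\Pi\times\mathbb N$.

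Item 1 of Lemma 15 gives $\Sigma(\mathcal H)=\Sigma$, and item 3 gives $R_{\boldsymbol w}\subseteq\mathscr P_{\boldsymbol w}(\mathcal H)$. Conversely, let $\boldsymbol z\in\mathscr P_{\boldsymbol w}(\mathcal H)$ and fix $\pi\in\Pi$. Apply item 2, letting first $n_a\to\infty$ and then $\epsilon\to0$. By compactness of the permitted set, $\boldsymbol z\in D_\pi(\boldsymbol w)$. If all systems are convex, the same argument applies to mixture learners, and then $\mathscr P_{\boldsymbol w}(\mathcal H)=\mathscr P^{\rm mix}_{\boldsymbol w}(\mathcal H)=R_{\boldsymbol w}$. ∎

**Proof of Theorem 5.** *Item 1.* An honest tuple satisfies $\boldsymbol w(p^\circ,\nu)\le\boldsymbol z$ for every scenario $\nu$ and every $\boldsymbol z\in W_\Sigma(\boldsymbol w)$. The inclusions thus follow from Theorems 2 and 4. The empty family gives the upper extreme. For the lower extreme, take for each ordered pair $(i,j)$ with $\{i,j\}\in\Sigma$ the convex one-block system with list $\{i,j\}$ and $P=\{\boldsymbol e_i\}$. The scenario concentrated on $j$ forces $\boldsymbol w(i,j)\le\boldsymbol z$.

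*Item 2.* If $v^+=0$, item 1 suffices. Otherwise choose $\{i,j\}\in\Sigma$ with $w(i,j)=v^+$. Take the convex one-block system $\pi^v$ with list $\{i,j\}$ and $P=\{p:w(p,j)\ge v\}$, which contains the honest die $\boldsymbol e_i$. The scenario concentrated on $j$ rules out every $z<v$.

By the minimax theorem, some die $p$ has both $w(p,i)$ and $w(p,j)$ at most $v^-$. Move it toward $\boldsymbol e_i$ until $w(p,j)=v$. This does not increase $w(p,i)$, so $D_{\pi^v}(w)=[v,1]$. Apply the construction to $\Pi=\{\pi^v\}$.

*Item 3.* For $a\ge3$, put $\epsilon_a=2^{-a}$ and $\pi_a=\pi^{1/2+4\epsilon_a}$. Use a single component for each $a$, with
$$n_a\ge\max\{3\,t(\varphi(\epsilon_a),1,\epsilon_a),\ (K+1)/\epsilon_a\}.$$
If $\varphi(\epsilon_a)$ examples sufficed, item 2 of Lemma 15 would give $1/2+4\epsilon_a\le1/2+3\epsilon_a$, which is false.

On the other hand, for each $\epsilon\in(0,1/2)$, all but finitely many $\pi_a$ attain $(w,1/2+\epsilon)$. Use the rule of Lemma 15 for this guarantee, except that when one of the exceptional components is revealed, return a consistent hypothesis active in it. Only finitely many hypotheses are active in those components, so a fixed sample size gives error at most $1/2+2\epsilon$. Thus $1/2\in\mathscr P_w$. The VC dimension is infinite, so Theorem 2 excludes smaller values. ∎

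## 5. Population-Driven Cost

We derive Theorem 6 from Theorem 4. The reason for the special geometry is that a scenario can change the proportions of the labels while leaving all errors conditional on the label unchanged.

**Proof of Theorem 6.** *Every region has the stated form.* Let $\pi$ be a system over $\Sigma$, and let $\boldsymbol z\notin D_\pi(\boldsymbol w^{\rm p})$. We find a set of the form (2), or of the form (3) when $\pi$ is convex, that contains $D_\pi(\boldsymbol w^{\rm p})$ and excludes $\boldsymbol z$.

Take a scenario $\nu$ on which $\boldsymbol z$ fails, and let $q$ be its label marginal. Put $I=\{i:z_i<q_i\}$, and $\sigma_i=z_i/q_i<1$ for $i\in I$. Let $C\subseteq[0,1]^I$ be the compact set of vectors of errors conditional on the labels $i\in I$, as the tuple ranges over $P$. The objectives outside $I$ hold automatically. Hence $I\neq\emptyset$, and no $\gamma\in C$ satisfies $\gamma\le\sigma$. The honest tuple gives a vector $\gamma^\circ\in C$ that vanishes outside $N_\Sigma$. Reweighting the labels of $\nu$ shows that
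$$\boldsymbol z'\in D_\pi(\boldsymbol w^{\rm p}),\ q'\in\Delta_I\quad\Longrightarrow\quad\exists\gamma\in C\ \ \forall i\in I,\ \ q'_i\gamma_i\le z'_i.\tag{5}$$

For item 1, compactness gives $s$ with $\sigma_i<s_i\le1$ such that no $\gamma\in C$ is strictly below $s$ in all coordinates. Applied to $\gamma^\circ$, this shows that $I$ meets $N_\Sigma$. We have $\sum_Iz_i/s_i<\sum_Iq_i\le1$, so $\boldsymbol z$ violates (2). If any $\boldsymbol z'$ violates (2), choose $q'\in\Delta_I$ with $q_i'>z_i'/s_i$ for all $i\in I$. The conclusion of (5) would give a $\gamma$ strictly below $s$, so $\boldsymbol z'\notin D_\pi(\boldsymbol w^{\rm p})$.

For item 2, $C$ is convex. Separating it from $\{\gamma:\gamma\le\sigma\}$ gives $\beta\ge0$, supported on $I$, with
$$\beta\cdot\sigma<1\le\beta\cdot\gamma\qquad\text{for all }\gamma\in C.$$
Taking $\gamma=\gamma^\circ$ gives $\sum_{N_\Sigma}\beta_i\ge1$. For nonempty $I'$, the Cauchy–Schwarz inequality gives
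$$\inf_{q'}\sum_{i\in I'}\frac{\beta_iz_i'}{q_i'}=\Big(\sum_{i\in I'}\sqrt{\beta_iz_i'}\Big)^2,\tag{6}$$
where $q'$ ranges over the distributions with support exactly $I'$. In particular $(\sum_I\sqrt{\beta_iz_i})^2\le\beta\cdot\sigma<1$, so $\boldsymbol z$ lies outside (3).

Suppose any $\boldsymbol z'$ violates the inequality in (3) for a set $I'$. We may assume $I'\subseteq I$, and $I'$ is nonempty because $\sum_i\beta_i\ge1$. Take a nearly optimal $q'$ in (6). The conclusion of (5), together with $\gamma_i\le1$ outside $I'$, would give $\beta\cdot\gamma<1$. So $\boldsymbol z'\notin D_\pi(\boldsymbol w^{\rm p})$.

*Every set of the stated form occurs.* By Theorem 4, it suffices to realize a single constraint within the set (1). Give each label $i$ a partner $i'\ne i$, chosen so that $\{i,i'\}\in\Sigma$ if $i\in N_\Sigma$. Use one block per label $i$, with list $\{i,i'\}$ if $i\in N_\Sigma$ and list $\{i\}$ otherwise. Write $\gamma_i(p)=1-p_i(i)$. For (2) and (3) respectively, set
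$$P=\{p:\ \gamma_i(p)\ge s_i\text{ for some }i\in I\}\qquad\text{and}\qquad P=\{p:\ \beta\cdot\gamma(p)\ge1\}.$$
The second set is convex. Both contain the honest tuple with $p_i=\boldsymbol e_{i'}$ for $i\in N_\Sigma$ and $p_i=\boldsymbol e_i$ otherwise. Scenarios supported on the pairs $(i,i)$ give (5) for the vectors $\gamma(p)$. The arguments above then show that every point of $D_\pi(\boldsymbol w^{\rm p})$ satisfies the constraint.

Conversely, suppose $\boldsymbol z$ lies in (1) and satisfies the constraint. Given a scenario with label marginal $q$, put $\sigma_i=z_i/q_i$ if $z_i<q_i$, and $\sigma_i=1$ otherwise. Let
$$p_i=(1-\sigma_i)\boldsymbol e_i+\sigma_i\boldsymbol e_{i'}.$$
For $i\in N_\Sigma$ we have $\sigma_i+\sigma_{i'}\ge1$. Indeed, either one term equals $1$, or the sum is at least $(\sqrt{z_i}+\sqrt{z_{i'}})^2$. So in every block whose list contains $j$, the error on label $j$ is at most $\sigma_j$. The $j$-th loss is therefore at most $q_j\sigma_j\le z_j$.

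It remains to check that $p\in P$. For (2), if $\sigma_i<s_i$ for all $i\in I$, then $\sum_Iz_i/s_i<\sum_Iq_i\le1$, contrary to assumption. For (3), apply its inequality to the set $\{i:z_i<q_i\}$ and use Cauchy–Schwarz to get $\beta\cdot\sigma\ge1$. ∎

## 6. Discussion and Open Problems

**Implications between guarantees.** Theorem 4 treats all losses at once, so it also determines when one proper guarantee forces another. For guarantees that are improperly attainable over $\Sigma$, the implication holds for all classes with complex $\Sigma$ exactly when it holds for all systems over $\Sigma$. This can produce constraints that are hard to see at the level of classes.

**Example 1** Let $k=3$, and let $\{1,2\}$ be the only non-singleton in $\Sigma$. Suppose a proper learner can simultaneously drive to zero the frequency of predicting $2$ on true label $1$ and of predicting $3$ on true label $2$. Such a learner may still err on every example of label $1$, by predicting $3$. Nevertheless, the class is properly $(w_1^{\rm p},1/2)$-learnable, and the constant $1/2$ is best possible.

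To see this, take a system that attains the assumed guarantee. A scenario of full support yields a permitted tuple that plays $\boldsymbol e_1$ on all blocks with list $\{1,2\}$. The honest tuple plays $\boldsymbol e_1$ on all blocks with list $\{1\}$. In any scenario, one of these two tuples has $w_1^{\rm p}$-loss at most $1/2$. For sharpness, take two blocks with lists $\{1\}$ and $\{1,2\}$, let $P=\{(\boldsymbol e_1,\boldsymbol e_2),(\boldsymbol e_3,\boldsymbol e_1)\}$, and put mass $1/2$ on label $1$ in each block.

**Open problems.** Theorem 4 describes which frontiers occur, but it does not give a combinatorial procedure for reading the family $\Pi$ off a given class. Finding one for classes that are closed in the product topology would be a natural next step. With a known marginal, Theorem 7 identifies the worst case, and we do not know which intermediate frontiers occur. We also made no attempt to optimize the sample size in that theorem.

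## 7. Further Related Work

The guarantees $(\boldsymbol w,\boldsymbol z)$ and plain dice come from Bressan et al. (2025b), and the cube dimensions from Bressan et al. (2025a). Later work treats 0-1 losses that forgive some confusions (Trauger et al., 2025) and the optimal sample complexity of multiclass and list learning (Pabbaraju, 2026). We are not aware of an earlier classification of proper frontiers.

Daniely and Shalev-Shwartz (2014) gave a learnable class with infinitely many labels that has no proper learner. Their lower bound hides the support of the distribution from the learner, and Lemma 12 is a version of this standard device. Maximizing the mass covered by a member of a class is the EMX problem of Ben-David et al. (2019). Our introductory example is of that type, and we do not claim the mere existence of a gap as new. Asilis et al. (2025) use EMX to show that proper multiclass learnability can be independent of ZFC. Other separations involving proper learners appear in positive-only learning (Ben-David et al., 2026), learning with adversarial noise (Blanc, 2026), and multi-distribution learning (Zhang et al., 2023).

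The closest precedent for Theorem 7 is also due to Asilis et al. (2025). They show that, for metric losses, a known marginal lets one make a learner proper while at most doubling its error, and they study Bayesian proper learners. A factor of two gives no information on the 0-1 error of a non-learnable class, which is already at least $1/2$. Theorem 7 gives the exact worst case for all costs. The expression $w(q,q)$ is familiar as the limiting nearest-neighbor risk (Cover and Hart, 1967). Our proof follows the posterior-sampling approach to packing of Haussler (1995) and the cover-based learner of Benedek and Itai (1991).

Running a learner on all labelings and then validating follows Hopkins et al. (2022). Replacing randomization by a partition of a nonatomic space goes back to Dvoretzky et al. (1951).

## References

J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.

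S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 50, 1995.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1, 2019.

S. Ben-David, F. Mansouri, A. Mehrotra, and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. A fine-grained characterization of PAC learnability. In *COLT*, 2025a.

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. In *COLT*, 2025b.

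T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22, 1951.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

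P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

W. Stromquist and D. R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 108, 1985.

J. Trauger, T. Trauger, and A. Tewari. Characterizing the multiclass learnability of forgiving 0-1 loss functions. arXiv:2510.08382, 2025.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. arXiv:2312.05134, 2023.

## Appendix A. Proper Learning with a Known Marginal

We prove the two halves of Theorem 7 separately.

### A.1. Upper Bound

Let $\Sigma=\Sigma(\mathcal H)$, $\boldsymbol z\in M_\Sigma(\boldsymbol w)$ and $\epsilon>0$. Below, $J\notin\Sigma$ ranges over nonempty label sets. Let $d=\max_{J\notin\Sigma}d_J(\mathcal H)$, with $d=0$ if there is no such $J$. Call $h$ and $h'$ *close under $\mu$* if both $\mathbb E_\mu\boldsymbol w(h(x),h'(x))$ and $\mathbb E_\mu\boldsymbol w(h'(x),h(x))$ are at most $\boldsymbol z+\epsilon$.

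**Lemma 16 (Packing)** *For every $\mu$, a subset of $\mathcal H$ in which no two distinct members are close has size bounded in terms of $k$, $d$ and $\epsilon$.*

**Proof** Let $f$ be uniform on such a set of finite size $N$. Apply Lemma 10 with $t=d+2$. By Pinsker's and Jensen's inequalities, the expected total variation distance between the two laws in that lemma is at most $\theta=\sqrt{t\ln k/(2L)}$. Let $f'$ be a conditionally independent copy of $f$ given $\tau$.

Put $C(i,j)=\mu(f=i,\ f'=j)$. Its conditional mean is the symmetric matrix $\bar C(i,j)=\mathbb E_x\,q_{\tau,x}(i)q_{\tau,x}(j)$. Its conditional second moment is
$$\mathbb E_{x,x'}\Big[\mathbb P\big(f(x)=f(x')=i\mid\tau\big)\ \mathbb P\big(f(x)=f(x')=j\mid\tau\big)\Big].$$
Replacing the law of $(f(x),f(x'))$ by the product of its marginals turns this into $\bar C(i,j)^2$, and changes its expectation by at most $2\theta$. Hence $\mathbb E\|C-\bar C\|_1\le k^2\sqrt{2\theta}$, where the norm sums over all entries.

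For $J\notin\Sigma$, let $\alpha_J=\mathbb E_x\min_{y\in J}q_{\tau,x}(y)$. Since $t>d_J(\mathcal H)$, every tuple $v$ has an unrealizable labeling in $J^t$. The product law gives that labeling probability at least $\prod_i\min_{y\in J}q_{\tau,v_i}(y)$. Therefore $\mathbb E\alpha_J^t\le\theta$, and so $\mathbb E\alpha_J\le\theta^{1/t}$.

Given any $q\in\Delta_{\mathcal Y}$, delete its least likely labels one at a time until the remaining set belongs to $\Sigma$. This removes mass at most $\sum_{J\notin\Sigma}\min_{y\in J}q(y)$. Since $\boldsymbol z\in M_\Sigma(\boldsymbol w)$,
$$\boldsymbol w(q,q)\le\boldsymbol z+2\sum_{J\notin\Sigma}\min_{y\in J}q(y).$$
Both losses between $f$ and $f'$ are thus at most $\boldsymbol z+\xi$, where
$$\xi=\|C-\bar C\|_1+2\sum_{J\notin\Sigma}\alpha_J,\qquad\mathbb E\xi\le k^2\sqrt{2\theta}+2^{k+1}\theta^{1/t}.$$
Choose $L$ so that $\mathbb E\xi\le\epsilon/2$. With probability at least $1/2$, the functions $f$ and $f'$ are then close, and hence equal.

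On the other hand, the pinned points divide the $N$ hypotheses into at most $k^{tL}$ cells. A cell of size $N'$ is selected with probability $N'/N$, and then $f=f'$ with probability $1/N'$. So $\mathbb P[f=f']\le k^{tL}/N$, which gives $N\le2k^{tL}$. ∎

Given $\mu$, the learner takes a maximal subset of $\mathcal H$ in which no two distinct members are close. By maximality, the target is close to some member, and that member has loss at most $\boldsymbol z+\epsilon$. By Lemma 16, the size of the subset is bounded independently of $\mu$. Validation on a sample of fixed size therefore finds a member with loss at most $\boldsymbol z+3\epsilon$, with probability at least $1-\delta$.

### A.2. Lower Bound

For each $J\in\Sigma$, $n\ge1$ and $q\in\Delta_J$ with $nq$ integral, create a component of $n$ points. Call a labeling of this component *admissible* if its label frequencies are exactly $q$. Fix a function $h^\circ$ that is admissible on all components. Let $\mathcal H$ consist of the functions that are admissible on all components and differ from $h^\circ$ on at most one.

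At each point, all labels used by $\mathcal H$ lie in a single member of $\Sigma$. The components with $q$ uniform on $J$ give arbitrarily large $J$-shattered sets. Hence $\Sigma(\mathcal H)=\Sigma$.

Consider a mixture learner for $(\boldsymbol w,\boldsymbol z)$ that is given the marginal and uses $m$ examples for parameters $\epsilon,\delta$. Let $\mu$ be uniform on the component $(J,n,q)$, and choose the target uniformly among the admissible labelings of that component. Given the sample, the label of each unseen point has a law within total variation distance $m/n$ of $q$. The seen points have total mass at most $m/n$. Every possible output has average label frequencies $q$ on the component, so the expected loss is at least $\boldsymbol w(q,q)-2m/n$.

The expected loss is also at most $\boldsymbol z+\epsilon+\delta$. Letting $n\to\infty$ and then $\epsilon,\delta\to0$ gives $\boldsymbol w(q,q)\le\boldsymbol z$ for every $J\in\Sigma$ and every rational $q\in\Delta_J$. By continuity, $\boldsymbol z\in M_\Sigma(\boldsymbol w)$. ∎
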